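# Follow-the-Leader Has the Optimal Deterministic Competitive Ratio for Online Subspace Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the competitive ratio of Follow-The-Leader (FTL) for online subspace selection, or online PCA. When the learner and the benchmark both keep $m$ of the $d$ dimensions, the loss of FTL is at most $(m+1)L^*+5m$ on every bounded sequence, where $L^*$ is the loss of the best fixed subspace. The previous bound was $O(dL^*+d^2)$ and required two assumptions on the spectrum of the data. When FTL keeps $r\ge m$ dimensions, its ratio is exactly $(r+1)/(r+1-m)$. No deterministic learner has a smaller ratio, and for $d\ge 3r$ none improves the additive term by more than $10m$. The upper bounds follow from one inequality, which controls the regret of FTL by the largest discarded eigenvalue and an unavoidable logarithmic term. We also use this inequality to sharpen the regret guarantee of SVD-based representation transfer in sequential multi-task linear bandits.

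## 1 Introduction

In online subspace selection (Warmuth & Kuzmin, 2008), a learner commits to an $m$-dimensional subspace of $\mathbb R^d$, receives a vector, and pays the squared distance from the vector to the subspace. The most direct strategy is to run PCA on the data seen so far. This is the Follow-The-Leader algorithm. Like every deterministic strategy, it can have linear regret, so it is natural to evaluate it by its *competitive ratio* against the best subspace in hindsight.

Anonymous (n.d.) asked for this ratio and proved that the loss of FTL is $O(dL_N^*+d^2)$, where $L_N^*$ is the benchmark loss over $N$ rounds. Their Theorem 6 needs two conditions on how the eigenvalues of the data evolve: a covariance diversity condition and a bound on instantaneous losses (their Assumptions 4 and 5). They left the removal of these conditions open. This leads to the question:

*Is FTL competitive on all bounded sequences, and if so, what is its exact ratio?*

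We show that the ratio is exactly $m+1$, whatever the ambient dimension. For every sequence in the unit ball and every way of breaking ties,

$$L_{N,\mathrm{FTL}}\le (m+1)L_N^*+5m .$$

The same bound holds for loss matrices of arbitrary rank. If FTL keeps $r\ge m$ dimensions, the ratio falls to $(r+1)/(r+1-m)$. These ratios are optimal among deterministic learners. For $d\ge3r$, we also determine the best additive term at every achievable ratio $a$. It is $m\ln\frac{a}{a-1}$ up to $\pm5m$, and FTL attains this for all $a$ at once.

Behind these statements is a bound for individual sequences. For $r=m$, with $C_N$ the sum of the outer products of the data, it gives

$$L_{N,\mathrm{FTL}}-L_N^*\le m\,\lambda_{m+1}(C_N)+m\ln\big(1+L_N^*/m\big)+5m .$$

Thus only one discarded eigenvalue is multiplied by $m$. The logarithmic term has no counterpart in expert problems, and we show that every deterministic learner can be forced to pay it, with the same coefficient.

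Anonymous (n.d.) used their bound to analyze BARON, an algorithm for $N$ linear bandit tasks of length $\tau$ whose parameters share an $m$-dimensional subspace. Since $L_N^*$ has coefficient one in our inequality, most of the estimation noise cancels in this application. For $\tau\ge d^2$, a slight variant of BARON then has meta-regret $\tilde O\big(Nm\sqrt\tau+d\sqrt{m\tau N}+N^{2/3}\tau^{2/3}m^{2/3}d^{1/3}+\tau m\big)$, with no spectral assumption.

### 1.1 Related work

#### 1.1.1 Competitive ratio and online PCA

For $K$ experts with binary losses, the bound $KL_N^*+K-1$ for the greedy algorithm is classical (Blum & Mansour, 2007). Anonymous (n.d.) treat subsets of experts with a potential that caps each cumulative loss at a moving threshold. They carry this potential over to matrices under their two assumptions. Theirs is the closest work to ours, and their potential is our starting point.

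Warmuth & Kuzmin (2008) showed that deterministic learners can be forced to lose a multiplicative factor. They and Nie et al. (2016) give randomized algorithms with sublinear expected regret. These guarantees become vacuous in the limit in which the algorithms turn into FTL.

| Reference | Learner | Spectral assumptions | Guarantee |
|---|---|---|---|
| Anonymous (n.d.) | FTL, rank $m$ | Yes | $O(dL_N^*+d^2)$ |
| Theorem 4 | FTL, rank $m$ | No | $(m+1)L_N^*+5m$ |
| Theorem 4 | FTL, rank $r$ | No | $\frac{r+1}{r+1-m}L_N^*+m\ln\frac rm+5m$ |
| Corollary 6 | Any deterministic, rank $r$ | — | ratio at least $\frac{r+1}{r+1-m}$ |

Table 1: Guarantees against the best $m$-dimensional subspace.

Giving the online player more resources than the benchmark goes back to Sleator & Tarjan (1985), whose paging ratio has the same form as ours. The form also appears in the guarantee for the Frequent Directions sketch (Ghashami et al., 2016). There, the subspace is chosen after all the data have been read.

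Log-determinant potentials are standard in linear bandits (Abbasi-Yadkori et al., 2011) and in the analysis of online ridge leverage scores (Cohen et al., 2016; Braverman et al., 2020). Applied directly to FTL, that technique gives $O\big(L_N^*+m(1+\lambda_{m+1}(C_N))\ln(1+N)\big)$, which depends on the horizon. Our potential is linear on the discarded eigenvalues, logarithmic on a range above them, and constant after that.

#### 1.1.2 Sequential representation learning for multi-task linear bandits

Qin et al. (2022) study this problem under a task diversity assumption. Duong et al. (2024) remove that assumption with an exponential-time algorithm. BARON runs in polynomial time and has meta-regret $\tilde O(Nm\sqrt\tau+N^{2/3}\tau^{2/3}d^{5/3}+Nd^3+\tau d^2)$, provided its estimates satisfy the two spectral conditions.

Duong et al. (2026) give a reduction, BRESS, that accepts any competitive online PCA algorithm. They instantiate it with the randomized algorithm of Warmuth & Kuzmin (2008), for which their Theorem 4.1 yields

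$$\tilde O\big(Nm\sqrt\tau+N^{2/3}\tau^{2/3}m^{1/3}d^{2/3}+Nd^2+\tau m\big).\tag{1}$$

Our application follows the same reduction, with a finer treatment of the noise.

## 2 Problem Setup

We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, and $\|A\|$ for the operator norm. The eigenvalues of a symmetric matrix $A$ are $\lambda_1(A)\ge\dots\ge\lambda_d(A)$, and $\operatorname{tr}f(A)=\sum_jf(\lambda_j(A))$. The notation $\tilde O$ suppresses logarithmic factors.

### 2.1 Competitive analysis of online algorithms

Let $L_{N,\mathrm{Alg}}$ be the total loss of a learner over $N$ rounds, and let $L_N^*$ be that of the benchmark. The learner is *$(a,b)$-competitive* if $L_{N,\mathrm{Alg}}\le aL_N^*+b$ for every $N$ and every sequence. Its competitive ratio is the infimum of those $a$ for which some finite $b$ works.

**Online subset selection.** In each round the learner picks $s$ of $K$ experts. Every expert then receives a loss in $[0,1]$, and the learner pays the sum over its picks. The benchmark is the best fixed set of $s$ experts. FTL picks $s$ experts with the smallest cumulative losses.

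**Online subspace selection.** Fix $1\le m\le r<d$. In round $n$, a learner of rank $r$ picks an orthogonal projection $P_n$ of rank $r$. Put $Q_n=I-P_n$. The learner then sees a symmetric matrix $X_n$ with $0\preceq X_n\preceq I$ and pays $\ell_n=\langle Q_n,X_n\rangle$. Online PCA is the case $X_n=x_nx_n^\top$ with $\|x_n\|\le1$.

Let $C_n=\sum_{i\le n}X_i$, with $C_0=0$. The benchmark is the best fixed projection of rank $m$, so

$$L_N^*=\sum_{j>m}\lambda_j(C_N).$$

FTL projects onto $r$ orthonormal eigenvectors of $C_{n-1}$ belonging to its $r$ largest eigenvalues. Ties may be broken in any way. The problem of Anonymous (n.d.) is the case $r=m$.

### 2.2 Sequential representation learning for multi-task linear bandits

Parameters $\theta_1,\dots,\theta_N\in\mathbb R^d$ are fixed in advance. Task $n$ lasts $\tau$ steps. At step $t$ the learner plays $a_t^n\in\mathcal A$ and observes $\langle a^n_t,\theta_n\rangle+\eta_t^n$. The noise variables are mean-zero and 1-sub-Gaussian, and are independent of each other and of the learner's randomness. The meta-regret is

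$$R_\tau=\sum_{n=1}^N\sum_{t=1}^\tau\mathbb E\Big[\max_{a\in\mathcal A}\langle a,\theta_n\rangle-\langle a^n_t,\theta_n\rangle\Big].$$

We use the two standard assumptions of Duong et al. (2024). Neither is needed in Section 3.

**Assumption 1 (Shared subspace).** *All $\theta_n$ lie in the column span of some $B\in\mathbb R^{d\times m}$ with orthonormal columns.*

**Assumption 2 (Ellipsoidal actions).** *$\mathcal A=\{a:a^\top M^{-1}a\le1\}$ for a positive definite $M$, and $0<\theta_{\min}\le\|\theta_n\|\le\theta_{\max}\le1$ for all $n$.*

Constants in the bandit bounds may depend on $M$, $\theta_{\min}$ and $\theta_{\max}$.

## 3 The Competitive Ratio of Follow-The-Leader

### 3.1 Online subset selection

We begin with experts, where the right constants are easy to see.

**Proposition 3.** *Let $\mu$ be the $s$-th smallest cumulative loss of an expert after $N$ rounds. Then*

$$L_{N,\mathrm{FTL}}\le L_N^*+(K-s)(\mu+1)\le(K-s+1)L_N^*+(K-s).$$

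*Every deterministic $(a,b)$-competitive learner has $a\ge K-s+1$ and $b\ge K-s$.*

The proof, in Appendix A, uses the potential of Anonymous (n.d.). They apply it separately to each of the $s$ picks and obtain $KL_N^*+Ks$. Applying it once to the whole set gives the sharp constants.

### 3.2 Online subspace selection

**Theorem 4 (Main theorem).** *Let $1\le m\le r<d$, and let $X_1,\dots,X_N$ be any sequence with $0\preceq X_n\preceq I$. Put $\mu=\lambda_{r+1}(C_N)$ and $D=L_N^*-(r+1-m)\mu\ge0$. Then FTL of rank $r$ satisfies*

$$L_{N,\mathrm{FTL}}\le L_N^*+m\mu+m\ln\frac{r+D}{m}+5m. \tag{2}$$

*Consequently,*

$$L_{N,\mathrm{FTL}}\le\frac{r+1}{r+1-m}\,L_N^*+m\ln\frac rm+5m. \tag{3}$$

*In particular, FTL of rank $m$ is $(m+1,\,5m)$-competitive.*

For example, with $r=2m-1$ the loss is at most $2L_N^*+6m$.

**Overview of the proof.** For experts, all the loss of FTL is added to the smallest cumulative losses. For matrices this is false, because eigenvectors rotate. Suppose that $C=\operatorname{diag}(g,0)$ with $g>0$ and that $x=(\alpha,\beta)$ arrives. If the two eigenvalues grow by $\delta_1$ and $\delta_2$, comparing determinants shows that the loss is

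$$\beta^2=\delta_2+\delta_1\delta_2/g.$$

The second term is not recorded in the small eigenvalue. We account for it in three steps, carried out in Appendix B.

1. The factor $1/g$ suggests giving a retained eigenvalue a potential that is logarithmic in its distance $g$ from the threshold $\lambda_{r+1}$. A variational formula and a Schur complement show that this potential pays for the loss in every dimension.
2. That potential can grow like $\ln N$. We make it constant beyond distance $1/\varepsilon$, which multiplies the bound by $1+O(\varepsilon)$.
3. To keep the exact ratio, we cancel this factor on the threshold term. If $h$ eigenvalues are well above the threshold, raising the threshold produces a surplus proportional to $h$. This surplus covers a value of $\varepsilon$ of order $h/r$. We therefore let $\varepsilon$ grow with the number of eigenvalues that have left the neighborhood of the threshold for good. All the changes of $\varepsilon$ together cost $O(m)$.

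**Remark.** Appendix E of Anonymous (n.d.) presents a two-dimensional sequence as evidence that their theorem fails without covariance diversity. That sequence violates the assumption but not the conclusion: it has $L_{N,\mathrm{FTL}}=2$ and $L_N^*=1$, in agreement with Theorem 4.

### 3.3 Lower bounds

**Theorem 5.** *Fix any deterministic learner of rank $r$.*

*(i) For every $N$, there is a sequence of unit vectors with $L_{N,\mathrm{Alg}}=N$ and $L_N^*\le\frac{r+1-m}{r+1}N$.*

*(ii) For every integer $H\ge1$ with $d\ge r+m(H+1)$, there is a sequence of $N=m(H+1)$ unit vectors with $\lambda_{m+1}(C_N)\le1$, with $mH/9\le L_N^*\le mH$, and with*

$$L_{N,\mathrm{Alg}}\ge L_N^*+m\ln\frac{H+1}{9}.$$

Part (i) uses the familiar adversary that requests what the learner has just discarded (Sleator & Tarjan, 1985; Warmuth & Kuzmin, 2008). Part (ii) exploits rotation. For $r=m$, it matches (2) to within $9m$ for every $H$, so the coefficient of the logarithm cannot be lowered. It also shows that the direct matrix analogue of Proposition 3, a bound $L_N^*+m\lambda_{m+1}(C_N)+O(m)$, fails for every deterministic learner.

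Together, the two theorems describe the trade-off between the ratio and the additive term.

**Corollary 6.** *Let $a^*=\frac{r+1}{r+1-m}$. FTL of rank $r$ is $\big(a,\ m\ln\frac a{a-1}+5m\big)$-competitive for every $a\ge a^*$. Conversely, if a deterministic learner of rank $r$ is $(a,b)$-competitive, then $a\ge a^*$ and $b\ge m$. If also $d\ge3r$, then $b\ge m\ln\frac a{a-1}-5m$.*

The proofs are in Appendix B.3.

## 4 Sequential Representation Learning for Multi-task Linear Bandits

### 4.1 Algorithm

Let $\nu=\sqrt{\lambda_{\min}(M)}$, so that $\mathcal A$ contains the ball of radius $\nu$. We use the *meta-exploitation routine* of Duong et al. (2024), which they attribute to Yang et al. (2020). Its input is a matrix $\hat B\in\mathbb R^{d\times m}$ with orthonormal columns. It plays each column of $\nu\hat B$ for $\tau_2/m$ steps, estimates the task parameter by least squares within the span of $\hat B$, and then acts greedily.

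> **Algorithm 1** (a variant of BARON). Parameters: $p,\tau_1,\tau_2$. For $n=1,\dots,N$:
>
> 1. Let $\hat B_n$ consist of $m$ top orthonormal eigenvectors of $\sum_{i<n}x_ix_i^\top$.
> 2. Draw $Z_n\sim\mathrm{Bernoulli}(p)$. If $Z_n=0$, set $x_n=0$.
> 3. If $Z_n=1$, take $\nu e_1,\dots,\nu e_d$ in uniformly random order and play each for $\tau_1/d$ consecutive steps. Let $x_n$ be the least-squares estimate of $\theta_n$.
> 4. Run the meta-exploitation routine with $\hat B_n$ until the task ends.

This differs from BARON in two details. The coordinates are explored in random order, which makes the covariance of the estimation error isotropic. Also, step 4 is run in explored tasks as well.

### 4.2 Regret guarantee

**Theorem 7.** *Suppose Assumptions 1 and 2 hold and $\tau\ge d^2$. Let $\bar\tau=\min\{\tau,\ d^2+(mN\tau d^2)^{1/3}\}$, and set*

$$\tau_1=d\lfloor\bar\tau/d\rfloor,\qquad\tau_2=m\lfloor\sqrt\tau\rfloor,\qquad p=\min\Big\{1,\sqrt{m\tau/(N\tau_1)}\Big\}.$$

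*Then Algorithm 1 satisfies*

$$R_\tau\le O\big(\ln(eN)\big)\cdot\Big(Nm\sqrt\tau+d\sqrt{m\tau N}+N^{2/3}\tau^{2/3}m^{2/3}d^{1/3}+\tau m\Big).$$

The proof is in Appendix C.

**Comparison with BARON and BRESS.** Theorem 7 does not need the spectral conditions of BARON, and it replaces the factor $d^{5/3}$ by $m^{2/3}d^{1/3}$. Relative to (1), it divides the $N^{2/3}\tau^{2/3}$ term by $(d/m)^{1/3}$ and has no $Nd^2$ term. Since $d\sqrt{m\tau N}\le Nd^2+\tau m$, it is never worse than (1), up to logarithms. For $\tau<d^2$, both earlier bounds are no better than the trivial $O(N\tau)$.

## 5 Discussion and Future Work

FTL needs no spectral assumption to be competitive in online subspace selection, and its ratio is the best possible for a deterministic learner. We have not determined the best constant in the additive term. For $r=m$ and ratio $m+1$, that term lies between $m$ and $5m$. Theorem 7 concerns one simple algorithm, and we do not claim that its rate is optimal for the bandit problem.

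## References

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

Anonymous. Competitive ratio and its application in sequential representation learning for multi-task linear bandits. Manuscript under double-blind review, n.d.

A. Blum and Y. Mansour. Learning, regret minimization, and equilibria. In *Algorithmic Game Theory*. Cambridge University Press, 2007.

V. Braverman, P. Drineas, C. Musco, C. Musco, J. Upadhyay, D. P. Woodruff, and S. Zhou. Near optimal linear algebra in the online and sliding window models. *FOCS*, 2020.

M. B. Cohen, C. Musco, and J. Pachocki. Online row sampling. arXiv:1604.05448, 2016.

T. Duong, Z. Wang, and C. Zhang. Beyond task diversity: provable representation transfer for sequential multi-task linear bandits. *NeurIPS*, 2024.

T. Duong, Z. Wang, and C. Zhang. Efficient algorithms for lifelong representation learning in linear bandits beyond task diversity. arXiv:2612.02637, 2026.

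M. Ghashami, E. Liberty, J. M. Phillips, and D. P. Woodruff. Frequent Directions: simple and deterministic matrix sketching. *SIAM Journal on Computing*, 45(5), 2016.

J. Nie, W. Kotłowski, and M. K. Warmuth. Online PCA with optimal regret. *JMLR*, 17(173):1–49, 2016.

Y. Qin, T. Menara, S. Oymak, S. Ching, and F. Pasqualetti. Non-stationary representation learning in sequential linear bandits. *IEEE Open Journal of Control Systems*, 1:41–56, 2022.

D. D. Sleator and R. E. Tarjan. Amortized efficiency of list update and paging rules. *Communications of the ACM*, 28(2):202–208, 1985.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

M. K. Warmuth and D. Kuzmin. Randomized online PCA algorithms with regret bounds that are logarithmic in the dimension. *JMLR*, 9:2287–2320, 2008.

J. Yang, W. Hu, J. D. Lee, and S. S. Du. Impact of representation learning in linear bandits. arXiv:2010.06531, 2020.

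## A Online Subset Selection

*Proof of Proposition 3.* Let $L_{n,i}$ be the cumulative loss of expert $i$ after $n$ rounds, and let $\mu_n$ be the $s$-th smallest of these. Put $\phi_{n,i}=\min\{L_{n,i},\mu_n+1\}$. Each $\phi_{n,i}$ is nondecreasing in $n$, and $\phi_{0,i}=0$.

If FTL picks $i$ in round $n$, then $L_{n-1,i}\le\mu_{n-1}$, and hence $L_{n,i}\le\mu_n+1$. So $\phi_{n,i}-\phi_{n-1,i}$ equals the loss of expert $i$ in that round. Summing over rounds and experts,

$$L_{N,\mathrm{FTL}}\le\sum_i\phi_{N,i}\le L_N^*+(K-s)(\mu_N+1).$$

The second bound follows from $\mu_N\le L_N^*$.

For the lower bound, fix a set of $K-s+1$ experts. Every choice of the learner contains one of them. Give that expert loss 1 and all other experts loss 0. The learner pays $N$. The benchmark can take the $s-1$ experts outside the set and the least charged expert inside it, so $L_N^*\le\lfloor N/(K-s+1)\rfloor$. Letting $N\to\infty$ gives $a\ge K-s+1$, and taking $N=K-s$ gives $b\ge K-s$. ∎

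## B Online Subspace Selection

### B.1 A trace inequality

For $\varepsilon\in[0,1/4]$, with the convention $1/0=\infty$, define

$$f_\varepsilon(g)=\begin{cases}(1-\varepsilon)g,& g\le1,\\ 1+\ln g-\varepsilon g,&1\le g\le1/\varepsilon,\\ \ln(1/\varepsilon),& g\ge1/\varepsilon,\end{cases}\qquad\quad w_\varepsilon(g)=\begin{cases}1,&g\le1,\\ \max\{\varepsilon,1/g\},&g\ge1.\end{cases}$$

The function $f_\varepsilon$ is continuously differentiable, with $f_\varepsilon'=w_\varepsilon-\varepsilon\in[0,1-\varepsilon]$. Hence

$$0\le f_\varepsilon(g)\le\min\{(1-\varepsilon)g,\ \ln(1/\varepsilon)\}\qquad\text{for }g\ge0. \tag{4}$$

**Lemma 8.** *Let $\mathcal W_\varepsilon$ be the set of positive definite matrices $W$ with $\varepsilon I\preceq W\preceq I$. For every symmetric $A$,*

$$\operatorname{tr}f_\varepsilon(A)=\min_{W\in\mathcal W_\varepsilon}\big\{\langle W-\varepsilon I,A\rangle-\ln\det W\big\}.$$

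*Proof.* The convex function $w\mapsto(w-\varepsilon)g-\ln w$ has derivative $g-1/w$. Over positive $w\in[\varepsilon,1]$ it is therefore minimized at $w_\varepsilon(g)$, where it equals $f_\varepsilon(g)$.

Now work in an eigenbasis of $A$. The diagonal entries of any $W\in\mathcal W_\varepsilon$ are positive and lie in $[\varepsilon,1]$. Hadamard's inequality gives $\det W\le\prod_jW_{jj}$. So the objective is at least

$$\sum_j\big[(W_{jj}-\varepsilon)\lambda_j(A)-\ln W_{jj}\big]\ge\operatorname{tr}f_\varepsilon(A).$$

Equality holds for the diagonal matrix with entries $w_\varepsilon(\lambda_j(A))$. ∎

**Lemma 9.** *Let $A$ be symmetric, and let $Q$ be an orthogonal projection that commutes with $A$ and satisfies $QAQ\preceq0$. If $0\preceq X\preceq I$, then*

$$(1-2\varepsilon)\langle Q,X\rangle\le\operatorname{tr}f_\varepsilon(A+X)-\operatorname{tr}f_\varepsilon(A).$$

*Proof.* Write matrices in block form, with block 1 for the kernel of $Q$ and block 2 for its range. Then $A_{12}=0$, $A_{22}\preceq0$ and $\langle Q,X\rangle=\operatorname{tr}X_{22}$.

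Let $W$ attain the minimum in Lemma 8 for $A+X$. Its Schur complement $S=W_{22}-W_{21}W_{11}^{-1}W_{12}$ is positive definite, and $\det W=\det W_{11}\det S$. The block diagonal matrix $\operatorname{diag}(W_{11},I)$ belongs to $\mathcal W_\varepsilon$, so it can be used in Lemma 8 to bound $\operatorname{tr}f_\varepsilon(A)$ from above. Subtracting gives

$$\operatorname{tr}f_\varepsilon(A+X)-\operatorname{tr}f_\varepsilon(A)\ge\langle I-W_{22},-A_{22}\rangle+\langle W-\varepsilon I,X\rangle-\ln\det S.$$

The first term on the right is an inner product of positive semidefinite matrices, so it is nonnegative. Also,

$$-\ln\det S\ge\operatorname{tr}(I-S)=\operatorname{tr}(I-W_{22})+\operatorname{tr}(W_{21}W_{11}^{-1}W_{12}).$$

The difference of traces is therefore at least $E_1+E_2$, where

$$\begin{aligned}E_1&=\langle W_{11}-\varepsilon I,X_{11}\rangle+2\langle W_{12},X_{12}\rangle+\operatorname{tr}(W_{21}W_{11}^{-1}W_{12}),\\ E_2&=\langle W_{22}-\varepsilon I,X_{22}\rangle+\operatorname{tr}(I-W_{22}).\end{aligned}$$

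For the second quantity,

$$E_2=(1-\varepsilon)\operatorname{tr}X_{22}+\langle I-W_{22},I-X_{22}\rangle\ge(1-\varepsilon)\operatorname{tr}X_{22}.$$

For the first, completing the square gives

$$E_1=\big\|W_{11}^{-1/2}W_{12}+W_{11}^{1/2}X_{12}\big\|_F^2+\langle W_{11}-\varepsilon I,\ X_{11}-X_{12}X_{21}\rangle-\varepsilon\operatorname{tr}(X_{21}X_{12}).$$

The diagonal blocks of the inequality $X^2\preceq X$ show that $X_{12}X_{21}\preceq X_{11}$ and $X_{21}X_{12}\preceq X_{22}$. Since $W_{11}\succeq\varepsilon I$, it follows that $E_1\ge-\varepsilon\operatorname{tr}X_{22}$. Adding the bounds on $E_1$ and $E_2$ proves the lemma. ∎

### B.2 Proof of the main theorem

For $0\le n\le N$, define

$$\mu_n=\lambda_{r+1}(C_n),\qquad T_n=\sum_{j>r+1}\lambda_j(C_n),\qquad g_{n,j}=\lambda_j(C_n)-\mu_n\quad(1\le j\le r).$$

The gaps $g_{n,j}$ are nonnegative and nonincreasing in $j$. Since $C_n\succeq C_{n-1}$, both $\mu_n$ and $T_n$ are nondecreasing in $n$. The quantities in Theorem 4 are

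$$\mu=\mu_N,\qquad D=T_N+\sum_{m<j\le r}g_{N,j}. \tag{5}$$

Our potential is

$$\Psi_\varepsilon(n)=\frac1{1-2\varepsilon}\sum_{j=1}^rf_\varepsilon(g_{n,j}),$$

which satisfies $\Psi_\varepsilon(0)=0$.

**Lemma 10 (One round).** *Let $0\le h\le r$ and $0\le\varepsilon\le h/(4r)$. Suppose that $g_{n,j}\ge2$ for all $j\le h$. Then the loss of FTL in round $n$ satisfies*

$$\ell_n\le(r+1)(\mu_n-\mu_{n-1})+\frac{1-\varepsilon}{1-2\varepsilon}(T_n-T_{n-1})+\Psi_\varepsilon(n)-\Psi_\varepsilon(n-1).$$

*Proof.* Define

$$\Phi(C,u)=\sum_{j=1}^d\big[f_\varepsilon(\lambda_j(C)-u)+(1-\varepsilon)u\big].$$

The matrix $A=C_{n-1}-\mu_{n-1}I$ and the projection $Q_n$ satisfy the hypotheses of Lemma 9, however ties are broken. Therefore

$$(1-2\varepsilon)\ell_n\le\Phi(C_n,\mu_{n-1})-\Phi(C_{n-1},\mu_{n-1}). \tag{6}$$

Next we move the threshold from $\mu_{n-1}$ to $\mu_n$. We have

$$\partial_u\Phi(C_n,u)=\sum_{j=1}^d\big[1-w_\varepsilon(\lambda_j(C_n)-u)\big].$$

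Every summand is nonnegative. For $u\le\mu_n$ and $j\le h$, the argument of $w_\varepsilon$ is at least 2, so the summand is at least $1/2$. Moreover $h/2\ge2r\varepsilon\ge(r+1)\varepsilon$. Integrating over $u$,

$$\Phi(C_n,\mu_{n-1})\le\Phi(C_n,\mu_n)-\varepsilon(r+1)(\mu_n-\mu_{n-1}). \tag{7}$$

Finally, for every $i$ and every $j>r$, the $j$-th summand of $\Phi(C_i,\mu_i)$ equals $(1-\varepsilon)\lambda_j(C_i)$. Thus

$$\Phi(C_i,\mu_i)=(1-\varepsilon)\big[(r+1)\mu_i+T_i\big]+(1-2\varepsilon)\Psi_\varepsilon(i). \tag{8}$$

Substitute (7) into (6), and use (8) for $i=n-1$ and $i=n$. The coefficient of $\mu_n-\mu_{n-1}$ becomes $(1-2\varepsilon)(r+1)$. Dividing by $1-2\varepsilon$ finishes the proof. ∎

**Lemma 11 (Changing the potential).** *Let $0<\bar\varepsilon\le1/4$, and put $\varepsilon_h=\bar\varepsilon h/m$. If $1\le h\le m$ and $g_{n,h}\le2$, then*

$$\Psi_{\varepsilon_{h-1}}(n)-\Psi_{\varepsilon_h}(n)\le\frac1{1-2\bar\varepsilon}.$$

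*Proof.* For $0\le g\le2$, we have $f_\varepsilon(g)=f_0(g)-\varepsilon g$ and $f_0(g)\ge\min\{g,1\}\ge g/2$. Hence

$$\frac{f_\varepsilon(g)}{1-2\varepsilon}=\frac g2+\frac{f_0(g)-g/2}{1-2\varepsilon}$$

is nondecreasing in $\varepsilon$. So the indices $j\ge h$ contribute at most zero to the difference. This settles the case $h=1$.

Let $h\ge2$. For $g\ge0$ and $\varepsilon>0$, we have $\partial_\varepsilon f_\varepsilon(g)=-\min\{g,1/\varepsilon\}\ge-1/\varepsilon$. Using also $f_{\varepsilon_{h-1}}(g)\ge0$,

$$\frac{f_{\varepsilon_{h-1}}(g)}{1-2\varepsilon_{h-1}}-\frac{f_{\varepsilon_h}(g)}{1-2\varepsilon_h}\le\frac{f_{\varepsilon_{h-1}}(g)-f_{\varepsilon_h}(g)}{1-2\varepsilon_h}\le\frac{1}{1-2\bar\varepsilon}\ln\frac h{h-1}.$$

There are $h-1$ indices $j<h$, and $(h-1)\ln\frac h{h-1}\le1$. ∎

*Proof of Theorem 4.* Put

$$z=\frac{4r+D}{m}\ge4,\qquad\bar\varepsilon=\frac1z,\qquad\varepsilon_h=\frac{\bar\varepsilon h}{m}\le\frac h{4r}\quad(0\le h\le m).$$

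These numbers are used only in the analysis, so they may depend on the whole sequence.

**Splitting the rounds.** For $1\le h\le m$, let $t_h$ be the last $n\in\{0,\dots,N\}$ with $g_{n,h}\le2$. It exists because $g_{0,h}=0$. Set $t_0=0$ and $t_{m+1}=N$. Since $g_{n,h}$ is nonincreasing in $h$, we have $t_0\le t_1\le\dots\le t_{m+1}$.

If $t_h<n\le t_{h+1}$, then $g_{n,j}>2$ for all $j\le h$. So Lemma 10 applies to round $n$ with parameters $h$ and $\varepsilon_h$. The increments of $T_n$ are nonnegative, and $\frac{1-\varepsilon}{1-2\varepsilon}$ increases with $\varepsilon$. Summing over all rounds gives

$$L_{N,\mathrm{FTL}}\le(r+1)\mu+\frac{1-\bar\varepsilon}{1-2\bar\varepsilon}T_N+\sum_{h=0}^m\big[\Psi_{\varepsilon_h}(t_{h+1})-\Psi_{\varepsilon_h}(t_h)\big].$$

Empty intervals contribute zero to the last sum.

**Bounding the potential terms.** That sum rearranges to

$$\Psi_{\bar\varepsilon}(N)+\sum_{h=1}^m\big[\Psi_{\varepsilon_{h-1}}(t_h)-\Psi_{\varepsilon_h}(t_h)\big].$$

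Since $g_{t_h,h}\le2$, Lemma 11 bounds each bracket by $1/(1-2\bar\varepsilon)$. By (4),

$$(1-2\bar\varepsilon)\Psi_{\bar\varepsilon}(N)\le m\ln z+(1-\bar\varepsilon)\sum_{m<j\le r}g_{N,j}.$$

Combining these bounds with (5),

$$L_{N,\mathrm{FTL}}\le(r+1)\mu+\frac{(1-\bar\varepsilon)D+m(1+\ln z)}{1-2\bar\varepsilon}.$$

**Simplifying.** We have $(r+1)\mu+D=L_N^*+m\mu$ and $D\le m(z-4)$. Therefore

$$\frac{L_{N,\mathrm{FTL}}-L_N^*-m\mu}{m}\le\frac{z-4}{z-2}+\frac z{z-2}(1+\ln z)=2+\ln z+\frac{2\ln z}{z-2}.$$

The last term is decreasing for $z\ge4$, so it is at most $\ln4$. Also $\ln z\le\ln4+\ln\frac{r+D}m$. Since $2+2\ln4<5$, this proves (2).

To deduce (3), note that

$$m\ln\frac{r+D}m\le m\ln\frac rm+\frac{mD}r\le m\ln\frac rm+\frac{mD}{r+1-m},$$

and that $m\mu+\frac{mD}{r+1-m}=\frac m{r+1-m}L_N^*$. ∎

### B.3 Lower bounds

A deterministic learner can be simulated. So we may choose $x_n$ as a function of $P_n$, and the resulting sequence is still fixed in advance.

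*Proof of Theorem 5.* (i) Fix a subspace $V$ of dimension $r+1$. The range of $Q_n$ has dimension $d-r$, so it contains a unit vector $x_n\in V$. With this choice, $\ell_n=1$ in every round. The matrix $C_N$ has trace $N$ and rank at most $r+1$. Its $m$ largest eigenvalues therefore sum to at least $mN/(r+1)$, which gives the bound on $L_N^*$.

(ii) Put $\kappa=1/(3\sqrt H)$ and $y_i=(1+i\kappa)^2$ for $0\le i\le H$. For $0\le i<H$, let

$$\delta_i=y_{i+1}-y_i=2\kappa+(2i+1)\kappa^2=2\kappa\sqrt{y_i}+\kappa^2.$$

The first expression gives $\delta_i\le2\kappa+2H\kappa^2\le8/9$. The second gives $\delta_i^2/y_i\le9\kappa^2=1/H$. Choose $\alpha_i,\beta_i\ge0$ with

$$\beta_i^2=(1-\delta_i)(1+\delta_i/y_i),\qquad\alpha_i^2=1-\beta_i^2 .$$

This is possible because $y_i\ge1$ implies $\beta_i^2\in[0,1]$.

In round $n$, pick a unit vector $u_n$ orthogonal to the range of $P_n$ and to $u_1,\dots,u_{n-1}$. One exists because $d\ge r+N$. Each $x_n$ will lie in the span of $u_1,\dots,u_n$. Hence $C_{n-1}u_n=0$. Also $Q_n\succeq u_nu_n^\top$, so $\ell_n\ge\langle u_n,x_n\rangle^2$.

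Divide the rounds into $m$ blocks of length $H+1$. In the first round of a block, play $x_n=u_n$. This costs the learner 1 and creates a unit eigenvector $v_0=u_n$ with eigenvalue $y_0=1$.

The remaining rounds of the block are indexed by $i=0,\dots,H-1$. Given a unit eigenvector $v_i$ of $C_{n-1}$ with eigenvalue $y_i$, play $x_n=\alpha_iv_i+\beta_iu_n$. The update affects only the invariant plane spanned by the orthonormal vectors $v_i$ and $u_n$. On this plane, $C_n$ has trace $y_i+1$ and determinant

$$y_i\beta_i^2=(y_i+\delta_i)(1-\delta_i).$$

Its eigenvalues there are thus $y_{i+1}$ and $1-\delta_i$. Let $v_{i+1}$ be a unit eigenvector in this plane for $y_{i+1}$.

At the end, the nonzero eigenvalues of $C_N$ are $m$ copies of $y_H>1$ and $m$ copies of each $1-\delta_i\in[1/9,1]$. Therefore $\lambda_{m+1}(C_N)\le1$ and

$$L_N^*=m\sum_i(1-\delta_i)\in[mH/9,\ mH].$$

In each block, the learner pays at least

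$$1+\sum_i\beta_i^2=\sum_i(1-\delta_i)+\sum_i\frac{\delta_i}{y_i}+\Big(1-\sum_i\frac{\delta_i^2}{y_i}\Big)\ge\sum_i(1-\delta_i)+\ln y_H,$$

where we used $\delta_i/y_i\ge\ln(y_{i+1}/y_i)$. Since $y_H=(1+\sqrt H/3)^2\ge(H+1)/9$, summing over the blocks proves the claim. ∎

*Proof of Corollary 6.* Given $a\ge a^*$, let $r'=m-1+\lceil m/(a-1)\rceil$. Then

$$m\le r'\le r,\qquad\frac{r'+1}{r'+1-m}\le a,\qquad\frac{r'}m\le\frac a{a-1}.$$

Keeping only the top $r'$ of the $r$ eigenvectors chosen by FTL gives a run of FTL of rank $r'$, whose loss is at least as large. Applying (3) to that run proves the upper bound.

For the converse, Theorem 5(i) with $N\to\infty$ gives $a\ge a^*$. With $N=m$ we have $L_N^*=0$, so $b\ge m$.

The last claim is trivial for $a>2$, since its right-hand side is negative. For $a\le2$, take $H=\lceil1/(a-1)\rceil$. From $a\ge a^*$ we get $H\le\lceil(r+1-m)/m\rceil\le r/m$. So $r+m(H+1)\le3r\le d$, and Theorem 5(ii) applies. Since $H+1\ge\frac a{a-1}$ and $(a-1)H\le a\le2$,

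$$b\ge(L_{N,\mathrm{Alg}}-L_N^*)-(a-1)L_N^*\ge m\ln\frac a{a-1}-(\ln9+2)m\ge m\ln\frac a{a-1}-5m.\qquad∎$$

## C Sequential Representation Learning for Multi-task Linear Bandits

We use two published results.

**Lemma 12** (Duong et al., 2024, Lemma 4). *Under Assumption 2, let $\tau_2\le\tau$ be a positive multiple of $m$. The expected regret of the meta-exploitation routine with input $\hat B$, over $\tau$ steps of task $n$, is*

$$O\Big(\tau_2+\frac{\tau m^2}{\tau_2}+\tau\,\|(I-\hat B\hat B^\top)\theta_n\|^2\Big).$$

**Lemma 13** (Vershynin, 2018, Theorem 4.4.5, after integrating the tail bound). *If a $d\times k$ matrix $\Xi$ has independent, mean-zero, $\sigma$-sub-Gaussian entries, then $\mathbb E\|\Xi\|^2\le c\,\sigma^2(d+k)$ for an absolute constant $c$.*

**Lemma 14.** *In Algorithm 1, let $Q_n=I-\hat B_n\hat B_n^\top$. If $\tau_1\ge d^2$, then*

$$\sum_{n=1}^N\mathbb E\|Q_n\theta_n\|^2\le O\big(\ln(eN)\big)\cdot\Big(\frac mp+\frac{Nmd}{\tau_1}\Big).$$

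*Proof.* Draw a random order of the coordinates for every task, whether or not it is explored. Let $\xi_n$ be the error that the estimate in step 3 would have, so that $x_n=Z_n(\theta_n+\xi_n)$. Each coordinate of $\xi_n$ is $1/\nu$ times the average of its own block of $\tau_1/d$ noise variables.

Given the orders, all these coordinates are independent, mean-zero and $\sigma$-sub-Gaussian, with $\sigma^2=d/(\nu^2\tau_1)$. Because each order is uniform, $\mathbb E[\xi_n\xi_n^\top]=s_nI$ for some scalar $s_n$. Moreover, $Z_n$, $\xi_n$ and $Q_n$ are independent.

Step 1 is FTL of rank $m$ on the sequence $(x_n)$. Since $\operatorname{tr}Q_n=d-m$, its expected loss is

$$\mathbb E L_{N,\mathrm{FTL}}=p\sum_n\mathbb E\|Q_n\theta_n\|^2+p(d-m)\sum_ns_n.$$

Comparing the benchmark with the true subspace gives

$$\mathbb EL_N^*\le\sum_n\mathbb E\big[Z_n\|(I-BB^\top)\xi_n\|^2\big]=p(d-m)\sum_ns_n.$$

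The noise terms cancel, leaving

$$p\sum_n\mathbb E\|Q_n\theta_n\|^2\le\mathbb E\big[L_{N,\mathrm{FTL}}-L_N^*\big]. \tag{9}$$

Let $\Xi$ be the matrix whose columns are the $\xi_n$ with $Z_n=1$, and set $\|\Xi\|=0$ if there are none. For a unit vector $v$ orthogonal to the span of $B$, we have $v^\top C_Nv=\|\Xi^\top v\|^2$. The Courant–Fischer theorem then gives $\lambda_{m+1}(C_N)\le\|\Xi\|^2$.

Put $\rho=2+2\|\Xi\|^2$, so that $\|x_n\|^2\le\rho$ for all $n$. Rescaling the sequence does not change the choices of FTL. We may therefore apply (2), for each realization, to the matrices $x_nx_n^\top/\rho$, for which $D\le N$. Multiplying back by $\rho$,

$$L_{N,\mathrm{FTL}}-L_N^*\le m\|\Xi\|^2+m\rho\big(5+\ln(1+N)\big).$$

Lemma 13, applied conditionally on the orders and on $Z_1,\dots,Z_N$, gives

$$\mathbb E\|\Xi\|^2\le c\,\sigma^2(d+Np)=O\big(1+Npd/\tau_1\big),$$

where we used $\tau_1\ge d^2$. Substituting the last two displays into (9) and dividing by $p$ proves the lemma. ∎

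*Proof of Theorem 7.* Since $d^2\le\bar\tau\le\tau$, we have $\max\{d^2,\bar\tau/2\}\le\tau_1\le\tau$. Also $m\sqrt\tau/2\le\tau_2\le m\sqrt\tau\le\tau$.

Step 3 contributes $O(Np\tau_1)$ to the meta-regret. The regret of each step is nonnegative, so stopping the routine of step 4 at the end of the task cannot increase its regret. Lemmas 12 and 14 therefore give

$$R_\tau\le O\big(\ln(eN)\big)\cdot\Big(Nm\sqrt\tau+Np\tau_1+\frac{m\tau}p+\frac{mN\tau d}{\tau_1}\Big).$$

By the choices of $p$ and $\tau_1$,

$$Np\tau_1+\frac{m\tau}p\le2\sqrt{mN\tau\tau_1}+m\tau\le2d\sqrt{m\tau N}+2(mN\tau)^{2/3}d^{1/3}+m\tau,$$

and

$$\frac{mN\tau d}{\tau_1}\le2Nmd+2(mN\tau)^{2/3}d^{1/3}.$$

Finally, $Nmd\le Nm\sqrt\tau$ because $\tau\ge d^2$. Adding the terms proves the theorem. ∎
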